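# Wasserstein Homogeneity via Balanced K-means: Counterexamples and a Short Proof of the Corrected Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xu and Strohmer [1] states that the optimal Wasserstein homogeneity partitions (WHOMP) of a data set are exactly the transversals of an optimal balanced K-means clustering. **This statement is false, so it cannot be proved at full strength.** It fails for six points in the plane with a unique optimal clustering, and in general the two sets can be disjoint. We prove three replacements, each in a few lines. First, the characterization holds for every data set if the subgroups are compared with their K-point barycenter instead of the whole sample and all optimal clusterings are admitted. Second, for the original objective, the transversals are optimal within a factor of 2, and this factor is sharp. Third, they are exactly the optimal solutions for scalar covariates, for two subgroups with binary covariates, and for strictly separated clusters.

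## 1 Introduction

Six volunteers have joined your three-arm trial, and their covariates sit at the corners $1,\dots,6$ of a regular hexagon. You form the optimal clusters $\{1,2,3\}$ and $\{4,5,6\}$ and give each arm one person from each cluster. Does it matter how? According to [1], it does not. Yet the arms $\{1,4\},\{2,5\},\{3,6\}$ all span the sample, while two of the arms $\{1,6\},\{2,5\},\{3,4\}$ are confined to one side of it. The Wasserstein distance detects the difference.

### 1.1 Motivation

Consider points $x_1,\dots,x_N\in\mathbb R^d$ with $N=Kc$. Let $X_S$ be the empirical measure of $(x_i)_{i\in S}$, and let $X:=X_{[N]}$. A *clustering* $P$ partitions $[N]$ into $K$ clusters of size $c$. A *splitting* $Q$ partitions $[N]$ into $c$ subgroups of size $K$. Up to constant factors, the balanced K-means and WHOMP objectives are

$$V(P):=\frac1K\sum_{p\in P}\operatorname{Var}(X_p),\qquad F(Q):=\frac1c\sum_{q\in Q}\mathcal W_2^2(X_q,X).$$

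We call $Q$ a *transversal* of $P$ if $|p\cap q|=1$ for all $p\in P$ and $q\in Q$. The transversals form the nonempty set $\mathcal Q(P)$ of [1, Definition 4.1]. Theorem 4.1 of [1] asserts that

$$P\in\operatorname{argmin}V\quad\Longrightarrow\quad\mathcal Q(P)=\operatorname{argmin}F.\tag{1}$$

The hexagon contradicts (1), which raises the question:

> *What do the transversals of an optimal clustering minimize, and how well do they solve WHOMP?*

Our answer has three parts:

- **Counterexamples** (Section 2): Neither inclusion in (1) holds, even when $P$ is unique. We locate the error in the original proof.
- **Corrected characterization** (Section 3): The transversals of optimal clusterings are exactly the minimizers of a barycentric objective. The proof exchanges two minima.
- **Guarantees for WHOMP** (Section 4): We give the sharp approximation factor for $F$ and three settings in which the characterization is exact.

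### 1.2 Related Work

The closest work is [1]. Its argument passes through the variance of the barycenter of the subgroups, a fixed-point description of barycenters, and two proofs by contradiction. We keep one of its ideas, which is to collect the points matched to a common barycenter atom into a cluster. We use none of its results, and we know of no earlier correction of (1).

A second body of work links clustering to matching. Luo and Mixon [2] discuss the transport formulation of balanced K-means and its history. Matching several point sets to a common template is known to be a constrained K-means problem; see Degras [3]. Identity (6) below is a form of that observation. For two arms, Kallus [4, Theorem 4] shows that optimal pair matching minimizes the worst-case imbalance of Lipschitz functions, a $\mathcal W_1$ counterpart of Theorem 4.2(b). The separation condition in Theorem 4.2(c) comes from Balcan, Blum and Vempala [5].

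A third concerns Wasserstein barycenters [6]. Borgwardt [7] shows that restricting a barycenter to the data points loses at most a factor of 2, and our upper bound rests on the same classical variance identity. Emami and Pass [8] show that uniform $K$-point measures need not have a uniform $K$-point barycenter. This distinction matters in Section 3.

### 1.3 Preliminaries and Notation

Let $D_{ij}:=\|x_i-x_j\|^2$, and let $P(i)$ be the cluster containing $i$. Put

$$V^*:=\min_P V(P),\qquad \mathcal Q^*:=\bigcup_{P:\,V(P)=V^*}\mathcal Q(P).$$

If the optimal clustering $P$ is unique, then $\mathcal Q^*=\mathcal Q(P)$. We identify a tuple $Y=(y_1,\dots,y_K)$ with its empirical measure. Repeated points are allowed throughout.

Birkhoff's theorem says that every doubly stochastic matrix is a convex combination of permutation matrices (see [9]). Let $|S|=mK$. Applying the theorem to $m$ copies of each $y_k$ gives

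$$\mathcal W_2^2(X_S,Y)=\min_{\substack{f:S\to[K]\\ m\text{-to-one}}}\ \frac1{|S|}\sum_{i\in S}\|x_i-y_{f(i)}\|^2.\tag{2}$$

In particular, $F(Q)=\frac1{cN}\sum_{q\in Q}C(q)$, where

$$C(q):=\min_{\substack{f:[N]\to q\\ c\text{-to-one}}}\ \sum_{i}D_{i,f(i)}\ \ge\ \sum_i\min_{j\in q}D_{ij}.\tag{3}$$

If $P$ has clusters $p_1,\dots,p_K$ with centroids $m_1,\dots,m_K$, then expanding squares around the centroids gives

$$\frac1N\sum_{k}\sum_{i\in p_k}\|x_i-y_k\|^2=V(P)+\frac1K\sum_k\|m_k-y_k\|^2,\tag{4}$$

$$\frac1{cN}\sum_i\sum_{j\in P(i)}D_{ij}=2V(P).\tag{5}$$

Section 2 uses these formulas to refute (1), and Sections 3 and 4 use them to prove its replacements. Two supplementary constructions are deferred to the appendices.

## 2 Counterexamples to the WHOMP Characterization

### 2.1 Transversals with Different Objective Values

We begin with a family that contains the hexagon.

**Example 2.1 (Regular Polygons).** Let $c=3$ and let $K$ be even. Take the vertices of a regular $N$-gon with side 1. Non-adjacent vertices have squared distance at least $t:=4\cos^2(\pi/N)\ge3$, with equality for second neighbors. A triple contains at most two adjacent pairs. By (5), a clustering $P$ into consecutive triples is therefore optimal.

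Going around the polygon, assign subgroup labels in two ways:

$$Q:\ 123\ 123\ 123\ 123\cdots,\qquad Q':\ 123\ 321\ 123\ 321\cdots.$$

Both are transversals of $P$. For $q\in Q$, each member of $q$ can receive itself and its two neighbors, so $\sum_{q\in Q}C(q)\le6K$.

For $Q'$, sum the lower bound in (3) over the subgroups. The middle vertex of a triple contributes $2$. An end vertex has only one foreign label among its neighbors, so it contributes at least $1+t$. Hence $\sum_{q\in Q'}C(q)\ge(4+2t)K$, and

$$\frac{F(Q')}{F(Q)}\ge\frac{2+t}{3}>1.$$

Thus $Q'$ is not optimal, and (1) is false. The bound equals $5/3$ for the hexagon and tends to $2$ as $K\to\infty$.

A polygon has several optimal clusterings, but ties are not the cause of the failure.

**Proposition 2.1 (Two Subgroups and a Unique Clustering).** *Let $c=2$, $K=3$, and*

$$x_1=(-2,0),\quad x_2=(2,0),\quad x_3=(0,1),\quad x_4=(0,5),\quad x_5=(0,-1),\quad x_6=(0,-5).$$

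*The unique optimal clustering is $P=\{12,34,56\}$, where $12$ abbreviates $\{1,2\}$. Its transversals $Q=\{136,245\}$ and $Q'=\{135,246\}$ satisfy $F(Q)<F(Q')$.*

*Proof.* The squared distances are

$$D_{12}=D_{34}=D_{56}=16,\qquad D_{35}=4,\qquad D_{36}=D_{45}=36,\qquad D_{46}=100,$$

$$D_{i3}=D_{i5}=5,\qquad D_{i4}=D_{i6}=29\qquad(i=1,2).$$

By (5), an optimal clustering is a perfect matching of least total $D$-weight. The matchings containing $12$ have weights $48$ (this is $P$), $88$ and $120$. Every other matching has exactly one pair inside $\{3,4,5,6\}$. According as this pair is $34,56,35,36,45,46$, the weight is $50,50,62,70,70,110$. So $P$ is the unique optimum.

The assignment $1,3\mapsto1$; $\ 2,4\mapsto3$; $\ 5,6\mapsto6$ gives $C(136)\le5+21+16=42$. The symmetry $x\mapsto-x$ gives $C(245)\le42$.

By (3), $C(135)\ge5+16+16=37$. For the subgroup $246$, every target receives an index other than itself, so the targets $2,4,6$ incur costs of at least $5,16,16$. The target that receives index $1$ incurs at least $16,29,29$, respectively. Hence $C(246)\ge48$.

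Altogether, $12F(Q)\le84<85\le12F(Q')$. ∎

These strict inequalities persist under small perturbations of the data.

**Remark 2.1 (The Error in the Original Proof).** The proof of [1, Lemma 4.1] starts from the identity $\mathcal W_2^2(X_q,X)=\sum_{q'\in Q}\mathcal W_2^2(X_q,X_{q'})$. Even with a factor $1/c$ on the right, only "$\le$" holds, because an optimal plan from $X$ need not spread each subgroup evenly over $X_q$. For $q=136$ above, the left side is at most $7$. The right side is $16$, or $8$ after division by $c$.

### 2.2 Optimal Solutions That Are Not Transversals

One might still hope that some transversal is always optimal. This also fails.

**Proposition 2.2 (Disjoint Solution Sets).** *For $c=3$ and $K=2$, there are six distinct points for which $V$ has a unique minimizer $P$, $F$ has a unique minimizer $Q$, and $Q\notin\mathcal Q(P)$.*

See Appendix A for the proof.

## 3 The Corrected Characterization

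The transversals do solve a homogeneity problem exactly. Its reference measure has the same size as the subgroups.

**Definition 3.1 (Barycentric Homogeneity).** For a splitting $Q$, let

$$B(Q):=\min_{Y\in(\mathbb R^d)^K}\frac1c\sum_{q\in Q}\mathcal W_2^2(X_q,Y).$$

A minimizer $Y$ is called a *$K$-point barycenter* of the subgroups.

**Theorem 3.1 (Barycentric Homogeneity Characterization).** *For every data set and every splitting $Q$,*

$$B(Q)=\min\{V(P):Q\in\mathcal Q(P)\}.\tag{6}$$

*Consequently, $\min B=V^*$ and $\operatorname{argmin}B=\mathcal Q^*$.*

*Proof.* Choosing a bijection $q\to[K]$ for every $q\in Q$ is the same as choosing a labeled clustering $P=(p_1,\dots,p_K)$ with $Q\in\mathcal Q(P)$: the cluster $p_k$ consists of the indices sent to $k$. So (2) gives

$$B(Q)=\min_Y\ \min_{P:\,Q\in\mathcal Q(P)}\ \frac1N\sum_k\sum_{i\in p_k}\|x_i-y_k\|^2.$$

Minimize over $Y$ first. By (4), the minimum is $V(P)$, attained exactly at the centroids. This proves (6). It follows that $B(Q)\ge V^*$, with equality if and only if $Q$ is a transversal of an optimal clustering. ∎

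**Remark 3.1 (Maximum Variance Form).** The proof shows that every $K$-point barycenter $Y$ is the centroid tuple of a clustering attaining (6). By the law of total variance, $\operatorname{Var}(Y)=\operatorname{Var}(X)-B(Q)$. Thus $\mathcal Q^*$ consists exactly of the splittings whose $K$-point barycenters have maximal variance. The argument in [1] treats barycenters as $K$-point measures and aims at this maximality before invoking its Lemma 4.1. Theorem 3.1 recovers that part of the argument together with its converse.

For two subgroups, (6) reads $B(Q)=\frac14\mathcal W_2^2(X_{q_1},X_{q_2})$. In that case $\mathcal Q^*$ is the set of splittings that minimize the Wasserstein distance between the two arms.

For three subgroups, the restriction to $K$-point measures cannot be dropped.

**Proposition 3.1 (Unrestricted Barycenters).** *Let $B_\infty(Q):=\inf_\nu\frac1c\sum_{q\in Q}\mathcal W_2^2(X_q,\nu)$, where $\nu$ ranges over all probability measures with finite second moment. For $c=3$ and $K=4$, there is a data set on which no clustering $P$ satisfies $\mathcal Q(P)\subseteq\operatorname{argmin}B_\infty$.*

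See Appendix B for the proof.

## 4 Guarantees for the Original WHOMP Objective

### 4.1 A Sharp Approximation Factor

We return to $F$, first with no assumption on the data.

**Theorem 4.1 (Optimality within a Factor of Two).** *Every splitting $Q$ satisfies*

$$V^*\le F(Q)\le2B(Q).\tag{7}$$

*Hence, if $V(P)\le\alpha V^*$ for some $\alpha\ge1$, then every $Q\in\mathcal Q(P)$ satisfies $F(Q)\le2\alpha\min F$. For $\alpha=1$, the factor $2$ cannot be lowered, even for $d=2$ and $c=3$.*

*Proof.* By (2) and (4), $\mathcal W_2^2(X,Y)\ge V^*$ for every $K$-tuple $Y$. Taking $Y=X_q$ gives the lower bound, which also appears in [1, Lemma 3.1].

Now let $Q\in\mathcal Q(P)$. For each $q\in Q$, send every cluster $p$ to the single index in $p\cap q$. As $q$ varies, each ordered pair of indices in a common cluster is used once. So $F(Q)\le2V(P)$ by (3) and (5). This gives the approximation guarantee and, by (6), the upper bound in (7). Example 2.1 shows sharpness. ∎

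The algorithms WHOMP Random and WHOMP Matching of [1] both return transversals, so the guarantee applies to both.

### 4.2 Exact Optimality

Under additional hypotheses, the characterization holds for $F$ itself.

**Theorem 4.2 (Exact Characterization of WHOMP Solutions).** *We have $\operatorname{argmin}F=\mathcal Q^*$ and $\min F=2V^*$ in each of the following cases:*

- **(a)** *$d=1$.*
- **(b)** *$c=2$ and $D_{il}\le D_{ij}+D_{jl}$ for all $i,j,l$. This includes all data in $\{0,1\}^d$, where $D$ is the Hamming distance.*
- **(c)** *Some clustering $P$ is strictly separated, meaning that $D_{ij}<D_{il}$ whenever $j\in P(i)$ and $l\notin P(i)$. In this case $P$ is the unique optimal clustering, so (1) holds as stated.*

*Proof.* For (a) and (b), it suffices to show that every $Q$ satisfies

$$F(Q)\ge V^*+B(Q).\tag{8}$$

Indeed, (7), (8) and Theorem 3.1 then give $F=2V^*$ on $\mathcal Q^*$ and $F>2V^*$ elsewhere.

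(a) Cut the sorted data into consecutive clusters $p_1,\dots,p_K$, forming a clustering $P$ with centroids $M=(m_1,\dots,m_K)$. Let $y_1\le\dots\le y_K$ be the values in a subgroup $q$. By the rearrangement inequality, sending $p_k$ to $y_k$ is optimal in (2). By (4),

$$\mathcal W_2^2(X_q,X)=V(P)+\frac1K\sum_k(m_k-y_k)^2\ge V^*+\mathcal W_2^2(X_q,M).$$

Since $M$ does not depend on $q$, averaging over $q$ gives (8).

(b) Among the assignments attaining $C(q)$, choose $f$ with the most fixed points. Suppose that $f(j)=l\ne j$ for some $j\in q$, and pick $i$ with $f(i)=j$. Resetting $f(j)=j$ and $f(i)=l$ adds a fixed point and does not increase the cost, a contradiction.

So $f$ fixes $q$ pointwise, and its fibers form a clustering $P$ with $Q\in\mathcal Q(P)$. By (5) and (6),

$$\mathcal W_2^2(X_q,X)=2V(P)\ge2B(Q)\ge V^*+B(Q).$$

Averaging over $q$ gives (8).

(c) For each $i$, the cluster $P(i)$ is the unique $c$-element set $S$ minimizing $\sum_{j\in S}D_{ij}$. By (5), $P$ is the unique optimal clustering.

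Given $Q$ and $i$, choose in each subgroup an index nearest to $x_i$. These indices form a $c$-element set $S_i$. By (3) and (5),

$$F(Q)\ge\frac1{cN}\sum_i\sum_{j\in S_i}D_{ij}\ge\frac1{cN}\sum_i\sum_{j\in P(i)}D_{ij}=2V^*.$$

Equality forces $S_i=P(i)$ for every $i$, so that $Q\in\mathcal Q(P)$. Conversely, every $Q\in\mathcal Q(P)$ has $F(Q)\le2V^*$ by (6) and (7). ∎

Proposition 2.1 shows that (a) does not extend to $d=2$ and that the triangle inequality cannot be omitted from (b). The points of Proposition 2.2 have all nonzero $D_{ij}$ in $[12,17]$, so they satisfy that inequality. Hence (b) does not extend to $c=3$.

## Future Directions

Two questions remain open here.

- **Complexity:** The NP-hardness of WHOMP is deduced in [1] from (1), so it needs a different proof.
- **Choice of transversal:** The factor 2 is sharp for the worst transversal. We have not determined the sharp factor for the best transversal or for a uniformly random one.

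## Appendix A: Proofs of Results in Section 2

### A.1 Proof of Proposition 2.2

Define a symmetric $6\times6$ matrix $W=(w_{ij})$ with zero diagonal by

- $w_{ij}=0$ on the cycle $12,23,34,45,56,61$;
- $w_{ij}=1$ on the pairs $14,24,35,36$;
- $w_{ij}=5$ on the path $31,15,52,26,64$.

Its row sums are at most $11$, so $(12I-W)/2$ is strictly diagonally dominant with positive diagonal, hence positive definite. It is therefore the Gram matrix of six points in $\mathbb R^6$. These points satisfy $D_{ij}=12+w_{ij}$ for $i\ne j$.

By (5), an optimal clustering minimizes the total $w$-weight of the pairs inside its two clusters. This weight is $4$ for $P=\{124,356\}$. The path visits all six indices, and $P$ is its only bipartition. Every other clustering therefore contains a path edge and has weight at least $5$. So $P$ is the unique optimum.

For any pair $q$, the four indices outside $q$ cost at least $12$ each, so $C(q)\ge48$. Equality holds exactly when each member of $q$ can receive itself and its two cycle neighbors. This happens exactly when the two members are opposite on the cycle. So $Q=\{14,25,36\}$ is the unique minimizer of $F$. Since $1$ and $4$ share a cluster of $P$, we have $Q\notin\mathcal Q(P)$. ∎

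## Appendix B: Proofs of Results in Section 3

### B.1 Proof of Proposition 3.1

Let $H$ be the 8-cycle together with its four long diagonals. This graph is connected, 3-regular and triangle-free, and it contains a 5-cycle. It has a proper 3-edge-coloring: alternate two colors along the 8-cycle and give the diagonals the third.

Index the data by the twelve edges, with $x_{uv}:=e_u+e_v\in\mathbb R^8$. Distinct edges are at squared distance $2$ if they meet and $4$ otherwise.

We use the multi-marginal form of the barycenter problem [6]:

$$B_\infty(Q)=\min_T\ \mathbb E\operatorname{Var}(X_T).$$

Here $T$ ranges over random triples with one edge from each subgroup, in which every edge appears with probability $1/4$. For "$\le$", take $\nu$ to be the law of the centroid of $T$. For "$\ge$", glue the three optimal couplings along $\nu$, and use that the centroid minimizes the mean squared distance.

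The variance of a triple is one ninth of the sum of its three squared distances. It is thus at least $2/3$, with equality exactly when the edges meet pairwise. Since $H$ has no triangle, this means that they form the star at a vertex. So $B_\infty\ge2/3$. A proper edge coloring attains this value, by taking $T$ to be a uniformly random star.

Conversely, suppose $B_\infty(Q)=2/3$. An optimal $T$ is then the star at a random vertex $v$, chosen with probabilities $\lambda_v$ such that $\lambda_u+\lambda_v=1/4$ on every edge. Because $H$ is connected and has an odd cycle, $\lambda_v=1/8$ for all $v$. Every star therefore meets all three subgroups, and $Q$ is a proper edge coloring.

Finally, let $P$ be any clustering. Since $H$ is connected, some two edges that meet lie in different clusters. Some transversal of $P$ puts them in the same subgroup. That transversal is not a proper edge coloring, so it does not minimize $B_\infty$. ∎
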